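\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\de}{\,\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\theoremstyle{definition}\newtheorem{example}{Example}[section]

\title{The Spectrum of a Fitted Network SDE:\\ An Explicit Law with a Hole around the True Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When the graph of a linear network stochastic differential equation is unknown, inference starts from a quasi-likelihood fit on the complete graph. We ask what dynamics this fitted network has. Suppose that $d$ nodes with mean-reversion rate $\mu$ and a low-rank network effect are observed at high frequency up to time $T$, with $\mu T/d\to m\in[0,\infty)$. We find the limiting density of the rescaled complex eigenvalues of the fitted drift in closed form. It has a phase transition at $T=d/(2\mu)$. For longer records the true eigenvalue lies inside the fitted spectrum. For shorter records it lies in a circular hole that the fitted spectrum surrounds. Independent random walks produce a crescent in the stable half-plane. For independent nodes we also prove two further results: \textit{i)} for every $m>0$ the fitted network is ergodic with probability tending to one; \textit{ii)} on any working graph, a node with a large neighborhood of size $k$ receives the rate $k/T+\sqrt{\mu^2+k^2/T^2}$ to leading order, which gives an explicit correction.
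\end{abstract}

\section{Introduction}
Stochastic differential equations on graphs describe large collections of interacting time series. In the network SDE (N-SDE) of Iafrate and Iacus \cite{II}, node $i$ follows
\[
\de X^i_t=\Big(b_{ii}(X^i_t)+\sum_{j\in N_i}b_{ij}(X^i_t,X^j_t)\Big)\de t+\sigma_i(X^i_t)\de W^i_t,\qquad i=1,\dots,d.
\]
The three terms are called momentum, network effect and node volatility, and the process is assumed to be ergodic. When the graph is unknown, those authors fit the model on the complete graph and then prune it by an adaptive Lasso. For the complete graph their error bound requires $T\gg d^2$. Their application fits a linear drift with constant volatility to $99$ stock prices over one month.

The fitted coefficients define a new N-SDE. Is it ergodic, and do its relaxation rates resemble the true ones when the record is short? In the linear case these are questions about the eigenvalues of a non-Hermitian random matrix.

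The closest statistical work concerns the autoregression
\[
Y_t=\Phi Y_{t-1}+\varepsilon_t .
\]
For $\Phi=I$, Abadir, Hadri and Tzavalis \cite{AHT} found that the least-squares bias grows roughly in proportion to the dimension. Onatski and Wang \cite{OW} and Bykhovskaya and Gorin \cite{BG} obtained large-dimensional limits for the canonical correlations between levels and increments. These solve a Hermitian eigenvalue problem and do not determine the fitted roots. Limits on inferring the distance to instability of an Ornstein--Uhlenbeck process are discussed in \cite{Costa}.

On the non-Hermitian side, the lagged covariance matrix of a white noise,
\[
n^{-1}\textstyle\sum_t\varepsilon_t\varepsilon_{t-1}^*,
\]
was studied by Nowak and Tarnowski \cite{NT}. Bose and Hachem \cite{BH} and Yao and Yuan \cite{YY} proved its limit law for complex entries. The least-squares matrix of a white noise is related to truncations of Haar matrices \cite{ZS}. All these limit laws are rotation invariant. Han \cite{Han} recently proved convergence to the Brown measure for polynomials in Ginibre matrices. Our matrix is a ratio of two real quadratic forms in strongly dependent data, and its limit law does not appear to be known.

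\paragraph{Open questions and contributions.}
\begin{enumerate}
\item[(i)] \textit{Where are the fitted relaxation rates?} Frobenius error bounds give no information when $T$ is of order $d$.
\item[] \textit{Contribution: an explicit law and a phase transition.} Theorem~\ref{thm:law} gives the density and its support. Corollary~\ref{cor:hole} shows that a hole opens around the true value when $\mu T<d/2$.
\item[(ii)] \textit{Is the fitted network ergodic?} A limit law cannot decide this, because one unstable eigenvalue destroys ergodicity.
\item[] \textit{Contribution: no unstable outliers.} Theorem~\ref{thm:erg} excludes them for independent nodes and every $m>0$.
\item[(iii)] \textit{How does the working graph affect the fitted momentum?}
\item[] \textit{Contribution: the exact effect of the degree.} Theorem~\ref{thm:mom} computes it and removes it.
\end{enumerate}

The proof of Theorem~\ref{thm:law} follows Girko's logarithmic potential method \cite{BC}. We compute the potential from the second moment of the determinant, an idea used by Fyodorov and Khoruzhenko \cite{FK} for other ensembles, and prove that this is legitimate here. Small singular values are controlled through the Carbery--Wright inequality \cite{CW}, which is also used in \cite{Han}.

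Section~\ref{sec:model} fixes the model. Sections~\ref{sec:unknown} and~\ref{sec:known} treat the complete graph and general working graphs. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} contains the proofs.

\section{Linear Network SDEs}\label{sec:model}
\paragraph{Model.} Let
\begin{equation}\label{eq:model}
\de X_t=AX_t\de t+\sigma\de W_t,\qquad A=-\mu I+B,\qquad X_0\sim\mathcal N(0,v\sigma^2).
\end{equation}
Here $\mu,v\ge0$, the matrix $B$ contains the weights of a directed graph, $\sigma$ is a constant positive diagonal matrix, and $X_0$ is independent of $W$. We observe $X$ at $t_l=l\Delta_n$, $0\le l\le n$, and put $T=n\Delta_n$.

Given a working graph, let $\bar N_i=N_i\cup\{i\}$. With constant volatility, the linear N-SDE estimator of \cite[Section 3.1]{II} regresses the increments of $X^i$ on $(\Delta_nX^j)_{j\in\bar N_i}$. On the complete graph it is
\begin{equation}\label{eq:est}
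\hat A^\top=(\Delta_n\mathbf X^\top\Pi\mathbf X)^{-1}\mathbf X^\top\Pi\,\Delta\mathbf X .
\end{equation}
The $n\times d$ matrices $\mathbf X$ and $\Delta\mathbf X$ have rows $X_{t_{l-1}}$ and $X_{t_l}-X_{t_{l-1}}$. We take $\Pi=I$, or $\Pi=I-\mathbf 1\mathbf 1^\top/n$ if intercepts are fitted. The eigenvalues of $\hat A$ are $\lambda_1,\dots,\lambda_d$.

\paragraph{Assumptions.} All parameters may depend on $d$.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item (High frequency) $d\to\infty$ and $n/d\to\infty$.
\item (Length of the record) $\mu T/d\to m\in[0,\infty)$ and $v=O(T/d)$.
\item (Low-rank network) $\operatorname{rank}(B)\log d=o(d)$. Moreover, $\bar A=\sigma^{-1}A\sigma$ satisfies $T\|\bar A\|+\sup_{t\le T}\|e^{t\bar A}\|\le d^C$ for some constant $C$.
\end{enumerate}

\paragraph{Discussion of the assumptions.} No condition on $n\Delta_n^2$ is needed. For $B=0$ and $m>0$, the stationary start $v=1/(2\mu)$ is allowed. For $B=0$ and $\mu=0$ the nodes are independent Brownian motions and $T$ is arbitrary. In that case the fit with intercepts does not depend on $X_0$.

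\begin{example}[Hubs and blocks]
The rank condition holds if every edge touches one of $o(d/\log d)$ hubs, or if the weights depend only on membership in $o(d/\log d)$ blocks. With equal volatilities, the rest of (A3) follows from (A2) and the ergodicity condition $\|B\|<\mu$ of \cite[Example 2.1]{II}.
\end{example}

\section{The Fitted Spectrum under Unknown Graph Structure}\label{sec:unknown}
For $z=-x+\ii y$ with $x>0$, put
\[
h=h(z)=\frac{|z|^2+m^2}{x}\ \ge 2m .
\]
Let $b=b(h)$ be the unique positive solution of
\begin{equation}\label{eq:b}
2b=h+\sqrt{4m^2+(h^2-4m^2)/b^2}.
\end{equation}
The right side is non-increasing in $b$, increasing in $h$, and equal to $2h$ at $b=1$. Hence $b$ is smooth and increasing, and $b-1$ has the sign of $h-1$. Squaring \eqref{eq:b} gives
\begin{equation}\label{eq:q}
q(h):=b(h-b)=\tfrac14(h^2-4m^2)(1-b^{-2}),
\end{equation}
so $q'(h)>0$ for $h>1$. Define
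\begin{equation}\label{eq:law}
\Omega_m=\{z:\ h>1,\ 2x>(1+b)(h-b)\},\qquad
\nu_m(\mathrm dz)=\frac{q'(h)}{2\pi x^2}\,\mathbf 1_{\Omega_m}(z)\de x\de y .
\end{equation}

\begin{theorem}\label{thm:law}
The measure $\nu_m$ is a compactly supported probability measure. Under (A1)--(A3), with or without intercepts,
\[
\frac1d\sum_{i=1}^d\delta_{T\lambda_i/d}\longrightarrow\nu_m\qquad\text{weakly in probability.}
\]
For large $|z|$, the Cauchy transform $\psi=\int(z-\lambda)^{-1}\nu_m(\mathrm d\lambda)$ satisfies
\begin{equation}\label{eq:cauchy}
z=\frac1\psi-\frac{1+\sqrt{1+m^2(1+\psi)^2}}{1+\psi}.
\end{equation}
In particular, $\nu_m$ has mean $-1-\sqrt{1+m^2}$.
\end{theorem}

On this scale, all but $o(d)$ of the true eigenvalues converge to $-m$.

\begin{corollary}\label{cor:hole}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $m>1/2$, then $-m\in\Omega_m$, and the density there is $(4m^2-1)/(8\pi m^3)$.
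\item If $0<m<1/2$, the disc $|z+\frac12|<\sqrt{\frac14-m^2}$ contains $-m$ and has no mass. A full ring adjacent to this disc lies in $\Omega_m$.
\item If $m=0$, then $b=(h+\sqrt{h^2+8h})/4$, and the density is
\[
\frac{b^2+b-1}{2\pi(b+2)x^2}\quad\text{on}\quad\Omega_0=\big\{|z+\tfrac12|>\tfrac12,\ 2x>b(b-1)\big\}.
\]
This set meets the real axis in the interval $\big(-\frac{7+3\sqrt5}2,-1\big)$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:law} allows $o(d)$ exceptional eigenvalues. The next result excludes them from the right half-plane.

\begin{theorem}\label{thm:erg}
Assume (A1)--(A2), $B=0$, $m>0$ and $\Pi=I$. There is $c>0$ such that
\[
P\big(\max_i\Re\lambda_i\le-cd/T\big)\to1 .
\]
Thus the fitted N-SDE is ergodic with probability tending to one.
\end{theorem}

\begin{remark}
For small $m$ the fit errs in both directions. In units of $d/T$, the true rate is $m$ and the average fitted rate exceeds $2$. By Corollary~\ref{cor:hole}(b), the fitted spectral gap is asymptotically at most $\frac12-\sqrt{\frac14-m^2}$, which is about $m^2$.
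\end{remark}

\begin{example}[Stock prices]
The application in \cite{II} has $d=99$ and $n=1596$ five-minute observations. For independent random walks the limiting mean rate is $2d/T$. At these sample sizes it corresponds to a half-life of about half an hour, although there is no mean reversion in the data. This concerns the unpenalized first-stage fit, from which the adaptive weights are computed.
\end{example}

\section{Fitted Momentum under a Given Graph}\label{sec:known}
Now fit the model on any deterministic directed graph. Let $\hat\mu_i$ be minus the coefficient of $X^i$ in the regression for node $i$, and let $k=|\bar N_i|$.

\begin{theorem}\label{thm:mom}
Let $B=0$, and suppose that (A1)--(A2) hold with $k$ in place of $d$. With or without intercepts,
\[
T\hat\mu_i/k\overset p\longrightarrow1+\sqrt{1+m^2}.
\]
Consequently, if $m>0$, the estimator $\check\mu_i=(\hat\mu_i^2-2k\hat\mu_i/T)_+^{1/2}$ satisfies $\check\mu_i/\mu\overset p\to1$.
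\end{theorem}

Hubs of the working graph therefore appear more strongly mean-reverting than other nodes, even when all nodes have the same law.

\section{Conclusions}\label{sec:concl}
When $\mu T$ is comparable to $d$, the fitted network has an explicit spectrum of its own. It looks stable, and for $\mu T<d/2$ its bulk avoids the true rate. Our results concern a common momentum, constant volatilities and the unpenalized fit. We do not count the $o(d)$ eigenvalues that may lie in the hole. For $m=0$ we prove that all but $o(d)$ fitted modes are stable, and leave open whether all of them are.

\section{Proofs}\label{sec:proofs}
Singular values are written $s_1\ge s_2\ge\cdots$. The operator, Frobenius and $L^2(P)$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$. We put $\log_\pm=\max(\pm\log,0)$. Positive constants $c,C$ do not depend on $d$ or $n$, and $d$ is large.

\subsection{Reduction to a Gaussian quadratic form}
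Replacing $X$ by $\sigma^{-1}X$ conjugates $\hat A$. After rescaling time and space we may therefore assume $\sigma=I$, $T=d$, $\mu\to m$ and $v=O(1)$. Put
\[
\delta=d/n\to0,\qquad\rho=e^{-\mu\delta},\qquad m_d=(1-\rho)/\delta\to m .
\]
Multiply $X$ by a constant tending to one, adjusting $v$, so that an isolated node has the sampled path
\begin{equation}\label{eq:code}
\chi_0=\sqrt v\,\xi_0,\qquad\chi_l=\rho\chi_{l-1}+\sqrt\delta\,\xi_l,
\end{equation}
with $\xi$ standard Gaussian in $\mathbb R^{n+1}$. For any vector $\xi$ we say that it \emph{codes} the path \eqref{eq:code}. Define
\[
V\xi=\sqrt\delta(\chi_0,\dots,\chi_{n-1})^\top,\qquad L\xi=(\xi_1,\dots,\xi_n)^\top .
\]
The increments of the path are $\sqrt\delta(L-m_dV)\xi$, and $\|V\|_F\le Cd$. If the columns of $G$ code the nodes, then
\[
Y_z:=\tfrac1d\mathbf X^\top\Pi(\Delta\mathbf X-z\delta\mathbf X)=G^\top K_zG,\qquad K_z=\tfrac1dV^\top\Pi\big(L-(z+m_d)V\big).
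\]
With $S=\mathbf X^\top\Pi\mathbf X/n$ we have $\det Y_z=\det S\prod_i(\lambda_i-z)$. Hence, for $\varphi\in C_c^\infty(\mathbb C)$,
\begin{equation}\label{eq:girko}
\frac1d\sum_i\varphi(\lambda_i)=\frac1{4\pi}\int\Delta\varphi(z)\,\frac1d\log|\det Y_z|^2\de x\de y .
\end{equation}

\subsection{Logarithmic determinants}
In this subsection a Gaussian matrix has independent standard entries, either all real or all complex. For $M\in\mathbb C^{N\times N}$, let $\vartheta_\ell(M)$ be the maximum of $|\det U^\top MU|$ over $U\in\mathbb C^{N\times\ell}$ with $U^*U=I$.

\begin{lemma}\label{lem:minor}
(a) Let $4\ell-3\le N$. Then $\vartheta_\ell(M)\ge(s_{4\ell-3}(M+M^\top)/2)^\ell$. Also, $\vartheta_j(M)\ge(s_{4\ell-3}(M)/4)^j$ for at least one $j\in\{\ell,\ell+1\}$.

(b) If $\Gamma$ is $N\times\ell$ Gaussian and $\vartheta_\ell(M)>0$, then, with an absolute constant $C$,
\[
\Big\|\log_-\frac{|\det\Gamma^*M\Gamma|}{\ell!\,\vartheta_\ell(M)}\Big\|_2\le C\ell .
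\]
\end{lemma}

\begin{proof}
(a) Suppose that $i<\ell$ columns $u_1,\dots,u_i$ have been chosen. Choose the next ones in
\[
\mathcal E=\{u:\ u_j^*u=u_j^\top Mu=0\text{ for }j\le i\}.
\]
This makes $U^\top MU$ block triangular. The codimension of $\mathcal E$ is at most $2i$, so the bilinear form of $M$ has norm $s\ge s_{4i+1}(M)$ on $\mathcal E$. The same argument applies to $M+M^\top$.

Let $w$ be the maximum of $|u^\top Mu|$ over unit vectors of $\mathcal E$. By polarization, $|u^\top(M+M^\top)u'|\le2w$ for unit $u,u'\in\mathcal E$. Adding a maximizer at every step proves the first claim.

For the second claim, add a maximizer if $w\ge s/4$. Otherwise take unit $u,u'\in\mathcal E$ with $|u^\top Mu'|=s$. Then $|u'^\top Mu|\ge s/2$, so the corresponding $2\times2$ determinant has modulus at least $s^2/2-s^2/16$. Orthonormalizing the pair can only increase this modulus, and we add both vectors.

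(b) Let $P=\det\Gamma^*M\Gamma$. Projection on the Hermite polynomials of top degree gives $\|P\|_2\ge\|\det Z'^\top MZ\|_2$. Here $Z$ is complex Gaussian, $Z'=Z$ in the real case, and $Z'$ is an independent copy in the complex case. Let $U$ attain $\vartheta_\ell$. By the mean value property, the conditional expectation of the last determinant given $U^*Z$ and $U^*Z'$ is
\[
\det(U^\top MU)\det(U^*Z')\det(U^*Z).
\]
Since $\E|\det U^*Z|^2=\ell!$, we obtain $\|P\|_2\ge\ell!\,\vartheta_\ell(M)$.

Let $P_i$ be the conditional expectation of $|P|^2$ given the first $i$ columns of $\Gamma$. It is a nonnegative polynomial of degree at most four in column $i$, with conditional mean $P_{i-1}$. For any nonzero polynomial $f$ of this kind in a Gaussian vector, the Carbery--Wright inequality \cite{CW} bounds the probability of $\{f\le\epsilon\E f\}$ by $C\epsilon^{1/4}$. Thus $\|\log_-(P_i/P_{i-1})\|_2\le C$. Sum over $i\le\ell$.
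\end{proof}

Let $Y=G^*KG$, where $K$ is deterministic, $G$ is $N\times k$ Gaussian and $d/2\le k\le2d$. Consider two conditions.
\begin{enumerate}[label=(K\arabic*)]
\item $s_{8d}(K+K^\top)\ge1/(Cd)$.
\item $K=K_1+K_2$, with $|\tr K_1|\le C$, $\|K_1\|_F^2\le C/d$ and $\sum_i(d\,s_i(K_2))^{1/4}\le Cd$.
\end{enumerate}
The bounds below depend on $K$, $N$ and $k$ only through the stated constants.

\begin{lemma}\label{lem:ui}
(K1) implies $\E\sum_i\log_-^2s_i(Y)\le Cd$, and (K2) implies $\E\sum_i\log_+^2s_i(Y)\le Cd$.
\end{lemma}

\begin{proof}
Assume (K1). By Lemma~\ref{lem:minor}, all principal submatrices of $Y$ are almost surely invertible. Fix $\ell$ with $4\ell-3\le k$, and let $j\in\{\ell,\ell+1\}$. Write $G=(G_1,G_2)$, where $G_1$ has $j$ columns. The leading $j\times j$ block of $Y^{-1}$ is $Q^{-1}$, with
\[
Q=G_1^*K'G_1,\qquad K'=K-KG_2(G_2^*KG_2)^{-1}G_2^*K .
\]
Since $\operatorname{rank}(K'-K)\le2d$, we have $s_{4j-3}(K'+K'^\top)\ge1/(Cd)$. Lemma~\ref{lem:minor}, applied conditionally on $G_2$, gives
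\[
\big\|\log_-|\det Q|\big\|_2\le Cj\log(4d/j).
\]
Take an independent $k\times j$ Gaussian matrix $\Gamma$ of the same type as $G$. The law of $Y$ is invariant under orthogonal, respectively unitary, conjugation. Hence $|\det\Gamma^*Y^{-1}\Gamma|/\det\Gamma^*\Gamma$ has the law of $1/|\det Q|$. Also $\E\det\Gamma^*\Gamma=j!\binom kj$. Markov's inequality and Lemma~\ref{lem:minor}(b), applied conditionally on $Y$, now give
\[
\|\log_+\vartheta_j(Y^{-1})\|_2\le Cj\log(4d/j).
\]
By Lemma~\ref{lem:minor}(a), $\|\log_+s_{4\ell-3}(Y^{-1})\|_2\le C\log(4d/\ell)$. Squaring and summing over $\ell$ proves the first claim.

Assume (K2). The functional $\sum_is_i^{1/4}$ is subadditive by Rotfel'd's inequality \cite[Chapter IV]{Bh}. We have
\[
\E\|G^*K_1G\|_F^2\le k|\tr K_1|^2+2k^2\|K_1\|_F^2\le Cd .
\]
The $i$th term of the singular value decomposition of $K_2$ contributes at most $(k\,s_i(K_2))^{1/4}$ in mean. Thus $\E\sum_is_i(Y)^{1/4}\le Cd$, which suffices.
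\end{proof}

Put $u(K,k)=d^{-1}\E\log|\det Y|^2$ for real $G$, and write $\E_{\mathbb C}$ when $G$ is complex.

\begin{lemma}\label{lem:comp}
Assume (K1)--(K2).
\begin{enumerate}[label=(\alph*)]
\item $d^{-1}\log|\det Y|^2-u(K,k)\to0$ in $L^1$ for real $G$.
\item If $(K',k')$ satisfies the same conditions, $\operatorname{rank}(K-K')\le\epsilon d$ and $|k-k'|\le\epsilon d$, then $|u(K,k)-u(K',k')|\le C\sqrt\epsilon$.
\item If also $d\|K\|+d\|K\|_F^2+|\tr K|\le C'$, then $u(K,k)-d^{-1}\log\E_{\mathbb C}|\det Y|^2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:ui}, truncating the logarithm at $\pm M$ changes $d^{-1}\sum_i\log s_i(Y)$ by at most $C/M$ in $L^1$. Resampling one column of $G$ changes $Y$ by rank at most two. Interlacing and the Efron--Stein inequality bound the variance of the truncated statistic by $CM^2/d$.

(b) Use common columns in the two Gaussian matrices. By interlacing, the difference of the two log-determinants is bounded by a sum of $O(\epsilon d)$ terms $|\log s_i|$. Apply Cauchy--Schwarz and Lemma~\ref{lem:ui}.

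(c) Expand $d^{-1}\E\tr(Y^*Y)^p$ by Wick's formula. A word of length $j$ in $K,K^*,K^\top,\bar K$ has trace at most $C^jd^{1-j}$ in modulus. In the genus expansion \cite{Red}, a pairing with Euler characteristic $e$ therefore contributes at most $C^pd^{e-2}$. The pairings with $e=2$ are the noncrossing ones. There are at most $C^p$ of them, and they contribute equally in the real and complex cases. So the two mean singular value distributions have the same compactly supported subsequential limits. Lemma~\ref{lem:ui} then gives
\[
u(K,k)=d^{-1}\E_{\mathbb C}\log|\det Y|^2+o(1).
\]
For $\eta>0$ let $f(G)=\log\det(Y^*Y+\eta^2I)$. Then $|\nabla f|^2\le C\eta^{-2}(\|KG\|_F^2+\|K^*G\|_F^2)$. For each fixed $\theta>0$ and large $d$,
\[
\E_{\mathbb C}e^{\theta\|KG\|_F^2}=\prod_i(1-\theta s_i(K)^2)^{-k}\le e^{4\theta C'},
\]
and likewise for $K^*$. The Maurey--Pisier inequality $\E e^{f-\E f}\le\E e^{\pi^2|\nabla f|^2/8}$ for standard Gaussian vectors \cite{Pi}, together with Jensen's inequality, yields
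\[
\E_{\mathbb C}\log|\det Y|^2\le\log\E_{\mathbb C}|\det Y|^2\le\E_{\mathbb C}f+C_\eta .
\]
By Lemma~\ref{lem:ui}, $d^{-1}\E_{\mathbb C}(f-\log|\det Y|^2)\to0$ uniformly as $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:gen}
Let $K$ be normal with eigenvalues $\kappa_i$, and let $G_k$ be complex Gaussian with $k$ columns. For $t>0$,
\[
\sum_{k\ge0}\frac{\E_{\mathbb C}|\det G_k^*KG_k|^2}{k!\,(k+1)!}\,t^{2k}
=\frac1{\pi t^2}\int_{|g|<t}\prod_i\big(1+2\Re(g\kappa_i)+t^2|\kappa_i|^2\big)\de^2g .
\]
\end{lemma}

\begin{proof}
We may take $K$ diagonal. By Cauchy--Binet, the determinant is $\sum_{|I|=k}\kappa_I|\det G_I|^2$, where $\kappa_I=\prod_{i\in I}\kappa_i$. Let $p=|I\setminus J|$. Gram--Schmidt on the rows, common rows first, gives
\[
\E|\det G_I|^2|\det G_J|^2=(p!)^2\prod_{j=p+1}^kj(j+1)=\frac{k!\,(k+1)!}{p+1}.
\]
The product on the right of the lemma is $\sum_{I,J}\kappa_I\bar\kappa_J\,t^{2|I\cap J|}g^{|I\setminus J|}\bar g^{|J\setminus I|}$. The disc average of $g^p\bar g^{p'}$ is $t^{2p}/(p+1)$ if $p=p'$, and zero otherwise.
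\end{proof}

\subsection{The logarithmic potential}
Fix $z=-x+\ii y\in\Omega_m\setminus\{-m\}$. Put $w=z^2-m^2$ and $\tau=\sqrt{h^2-4m^2}$, so that $|w|=\tau x>0$. Let $D(\omega)=(\ii\omega-z)/(\omega^2+m^2)$. For $|g|<t$ define
\[
H(g,t)=\int_{\mathbb R}\log\big(1+2\Re(gD)+t^2|D|^2\big)\frac{\mathrm d\omega}{2\pi}-\Re g,
\qquad\Lambda(t)=\sup_{|g|<t}H(g,t).
\]
The integral is a symmetric principal value at infinity.

\begin{lemma}\label{lem:var}
There is $t_*>0$ at which $\Lambda$ is differentiable, with $t_*\Lambda'(t_*)=2$. Moreover, $\Lambda(t_*)-2\log t_*=F(h)$ for a smooth function $F$ of $h$ alone, with $F'=2q/\tau^2$.
\end{lemma}

\begin{proof}
\textit{Step 1: factorization.} The quartic
\[
\mathcal Q(\omega)=(\omega^2+m^2)^2+2(\omega^2+m^2)\Re\big(g(\ii\omega-z)\big)+t^2|\ii\omega-z|^2
\]
is positive on $\mathbb R$. Hence $\mathcal Q=|P|^2$ for some $P=\omega^2+m^2+p\omega+p_0$. If $\omega_1,\omega_2$ are the roots of $P$, the integral in $H$ equals $|\Im\omega_1|+|\Im\omega_2|-2m$. Therefore
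\begin{equation}\label{eq:fact}
H(g,t)+2m=\max\{\Im p-\Re g:\ |P|^2=\mathcal Q\}.
\end{equation}
Comparing coefficients, $|P|^2=\mathcal Q$ is equivalent to
\begin{gather}
\Re(p\bar p_0)=-t^2y,\qquad|p_0|^2-m^2|p|^2=t^2(|z|^2-m^2),\label{eq:c1}\\
\Im g=-\Re p,\qquad2\Re(gz)=t^2-|p|^2-2\Re p_0.\label{eq:c2}
\end{gather}
Since $w\ne0$, we can write $p=\alpha'+z\beta'$ and $p_0=\ii(z\alpha'+m^2\beta')$ with complex $\alpha',\beta'$. Then \eqref{eq:c1} becomes
\[
\begin{pmatrix}-y&|z|^2-m^2\\ |z|^2-m^2&4m^2y\end{pmatrix}
\begin{pmatrix}|\alpha'|^2-m^2|\beta'|^2-t^2\\ \Im(\bar\alpha'\beta')\end{pmatrix}=0 .
\]
The determinant is $-|w|^2$. So \eqref{eq:c1} holds exactly when $(\alpha',\beta')=\zeta(\alpha,\beta)$, with $|\zeta|=1$, $\alpha\in\mathbb R$, $\beta\ge0$ and $\alpha^2-m^2\beta^2=t^2$. Equation \eqref{eq:c2} then determines $g$, and gives
\[
\Im p-\Re g=-\frac h2\beta^2+\alpha\beta-\frac{\beta\Im(\zeta w)}x
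\le\phi(\beta,t):=-\frac h2\beta^2+\beta\sqrt{t^2+m^2\beta^2}+\tau\beta .
\]
Equality holds for $\alpha>0$ and $\zeta=-\ii\bar w/|w|$. In that case
\begin{equation}\label{eq:g}
g=-\frac{\bar w}{|w|}(\alpha+z\beta)-\phi(\beta,t).
\end{equation}
The function $\beta^{-1}\partial_\beta\phi=-h+\tau/\beta+\alpha/\beta+m^2\beta/\alpha$ has negative derivative and decreases from $+\infty$ to $2m-h<0$. So $\phi(\cdot,t)$ has a unique maximizer, which is smooth in $t$. By \eqref{eq:fact}, $\Lambda(t)+2m\le\max_\beta\phi(\beta,t)$. Equality holds whenever \eqref{eq:g}, evaluated at the maximizer, satisfies $|g|<t$.

\textit{Step 2: the critical point.} Let $\beta>0$ solve
\[
h\beta^2=\tau\beta+2R,\qquad R=\sqrt{1+m^2\beta^4}.
\]
Dividing by $\beta^2$ shows that there is exactly one solution. Put $\alpha=(1+R)/\beta$ and $t_*^2=\alpha^2-m^2\beta^2=2\alpha/\beta$. At $(\beta,t_*)$ we have $\partial_\beta\phi=0$ and $t\,\partial_t\phi=2$.

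Squaring the equation for $\beta$ shows that $\tau\beta/2$ solves the squared form of \eqref{eq:b}. Also $h\beta-\tau>2m\beta$ gives $\tau\beta>h+2m$. Thus $\tau\beta=2b$. It follows that
\[
h\beta^2=2(b+R),\quad\phi=1+b,\quad b^2\beta^2=b^2+2bR+1,\quad q\beta^2=b^2-1 .
\]
Using $\Re w=x(2x-h)$ and $\Re(\bar wz)=-x(hx-2m^2)$, we find
\[
|\alpha+z\beta|^2-t_*^2=2x(b-1),\qquad
\frac{\Re\big(\bar w(\alpha+z\beta)\big)}{|w|}=-\frac{x(b-1)}b-\frac{(1+R)(1+b)}{b\beta^2}.
\]
Substitution in \eqref{eq:g} gives
\[
t_*^2-|g|^2=\frac{b-1}b\,\big[2x-(1+b)(h-b)\big].
\]
This is positive on $\Omega_m$. Hence $\Lambda+2m=\max_\beta\phi$ near $t_*$, and $t_*\Lambda'(t_*)=2$. Finally, $\phi-2\log t$ depends on $z$ only through $h$ and is stationary in $(\beta,t)$. So $F'=\partial_h\phi=-\beta^2/2+\beta h/\tau=2q/\tau^2$.
\end{proof}

\begin{lemma}\label{lem:pot}
Uniformly on compact subsets of $\{\Re z<0\}$, the matrix $K_z$ satisfies (K2), and satisfies (K1) with $10d$ in place of $8d$. If $z\in\Omega_m\setminus\{-m\}$ and $k/d\to1$, then $u(K_z,k)\to F(h)-2$.
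\end{lemma}

\begin{proof}
Apart from its first column, $V$ equals $\delta J(I-\rho J)^{-1}$, where $J$ is the lower shift. Put $-1$ in the upper right corner of $J$, and call the resulting matrix $\tilde V$. It is real and normal, with eigenvalues
\[
\upsilon(\omega)=\frac\delta{e^{\ii\delta\omega}-\rho},\qquad|\upsilon(\omega)|\le\frac C{|\omega|}.
\]
Here $\omega$ runs over the odd multiples of $\pi/d$ in $(-\pi/\delta,\pi/\delta]$. Let $\tilde K=d^{-1}\tilde V^\top(I-(z+m_d)\tilde V)$. After padding with a zero row and column, $K_z-\tilde K$ has bounded rank and norm at most $Cd$. The eigenvalues of $d\tilde K$ are
\[
D_d(\omega)=|\upsilon(\omega)|^2\Big(\frac{e^{\ii\delta\omega}-1}\delta-z\Big),\qquad|D_d(\omega)|\le C(|\omega|^{-1}+\omega^{-2}).
\]
They converge to $D(\omega)$ locally uniformly on $\mathbb R\setminus\{0\}$. The eigenvalues of $d(\tilde K+\tilde K^\top)/2$ are the even parts
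\begin{equation}\label{eq:even}
\frac{D_d(\omega)+D_d(-\omega)}2=-\frac\delta{2\rho}-\Big(z-\frac{\delta m_d^2}{2\rho}\Big)|\upsilon(\omega)|^2 .
\end{equation}
These are bounded away from zero for $1<|\omega|\le40$, a range containing more than $12d$ frequencies. This proves (K1) with $10d$. For (K2), take for $K_1$ the part of $\tilde K$ with $|\omega|>1$, whose trace is bounded by \eqref{eq:even}. The low frequencies contribute at most $C\sum_{|\omega|\le1}|\omega|^{-1/2}\le Cd$ to the sum for $K_2$. The bounded-rank correction contributes $O(\sqrt d)$.

Let $K^\epsilon$ be $\tilde K$ with the eigenvalues at $|\omega|\le\epsilon$ set to zero. It satisfies (K1)--(K2) uniformly in $\epsilon\le1$, and the hypothesis of Lemma~\ref{lem:comp}(c) for each fixed $\epsilon$. Choose $\epsilon_d\to0$ so slowly that the conclusion of that part holds for $K^{\epsilon_d}$, uniformly in $k$. Define
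\[
a_k=\frac{d^{2k}\,\E_{\mathbb C}|\det G_k^*K^{\epsilon_d}G_k|^2}{k!\,(k+1)!},\qquad
H_d(g,t)=\frac1d\sum_{|\omega|>\epsilon_d}\log\big(1+2\Re(gD_d)+t^2|D_d|^2\big).
\]
We claim that $H_d\to H$ for $|g|<t$. The argument of each logarithm is at least $1-|g|^2/t^2$. On $|\omega|\le1$ we have a Riemann sum with at most a logarithmic singularity. On $|\omega|>1$ the summand is $2\Re(gD_d)+O(\omega^{-2})$, and the odd part of $D_d$ cancels. The constant in \eqref{eq:even} contributes $-\Re g$ in the limit, because $n\delta/d=1$. The other terms converge by domination, which proves the claim.

Each $H_d$ is concave in $g$, so the convergence is locally uniform in the open disc. Concavity also gives $H_d(g)\le H_d(0)+(H_d(\theta g)-H_d(0))/\theta$ for $0<\theta<1$, which controls $H_d$ near the boundary. Lemma~\ref{lem:gen} and Laplace's method therefore give
\[
d^{-1}\log\sum_ka_kt^{2k}\to\Lambda(t).
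\]
Since $t_*\Lambda'(t_*)=2$, Chernoff's bound shows that the normalized weights $a_kt_*^{2k}$ concentrate on $k=d+o(d)$. Hence some $k_d\sim d$ has weight at least $1/(4d)$, and $d^{-1}\log a_{k_d}\to F(h)$. By Stirling's formula and Lemma~\ref{lem:comp}(c), $u(K^{\epsilon_d},k_d)\to F(h)-2$. Lemma~\ref{lem:comp}(b) transfers this limit to $u(K_z,k)$.
\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem~\ref{thm:law}]
\textit{Step 1: the density for $B=0$.} Here $G$ is real Gaussian. Let $\varphi$ be supported in $\Omega_m\setminus\{-m\}$. By Lemmas~\ref{lem:ui}, \ref{lem:comp}(a) and~\ref{lem:pot} and dominated convergence, \eqref{eq:girko} converges in $L^1$ to $(4\pi)^{-1}\int\varphi\,\Delta(F\circ h)$. Since $\partial_zh=-\bar w/(2x^2)$,
\begin{equation}\label{eq:dens}
\partial_zF(h)=-\frac qw,\qquad\frac1{4\pi}\Delta F(h)=\frac1\pi\,\partial_{\bar z}\Big(-\frac qw\Big)=\frac{q'(h)}{2\pi x^2}.
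\end{equation}
So the limit is $\int\varphi\de\nu_m$. In particular, $\nu_m(\mathbb C)\le1$.

\textit{Step 2: a low-rank network.} After an orthogonal change of coordinates, $B$ is supported on the leading $r\times r$ block, with $r\le2\operatorname{rank}B$. The first $r$ coordinates $X'$ are then independent of the remaining ones, which are isolated nodes. Let $G'$ and $G''$ code the two groups. Write $Y',Y''$ for the diagonal blocks of $Y_z$, and $S'$ for the leading block of $S$. Since Lemma~\ref{lem:pot} applies to $Y''$, it suffices to prove
\begin{equation}\label{eq:lr}
\int_{\operatorname{supp}\varphi}\E\big|\log|\det Y_z|-\log|\det Y''|\big|\le C\big(r\log d+\sqrt{rd}\,\big).
\end{equation}
By (A3) and the It\^o isometry, $\E\|Y_z\|+\E\|S\|\le d^C$. Interlacing gives $|\det Y_z|\le\|Y_z\|^{2r}\prod_{i\le d-2r}s_i(Y'')$. Together with Lemma~\ref{lem:ui}, this bounds the positive part in \eqref{eq:lr}.

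For the negative part, the Schur complement gives $\det Y_z=\det Y'\det(G''^\top K'G'')$. The matrix $K'$ depends only on $G'$ and differs from $K_z$ by rank at most $r$, so it satisfies (K1). By interlacing,
\[
\log|\det Y''|-\log|\det G''^\top K'G''|\le\sum_{i\le r}\log_+s_i(Y'')+\sum_{i>d-2r}\log_-s_i(G''^\top K'G'').
\]
The right side has mean at most $C\sqrt{rd}$ by Lemma~\ref{lem:ui}. Next, $\det Y'/\det S'$ is, up to sign, a monic polynomial of degree $r$ in $z$. The integral of $\log_-$ of its modulus is at most $Cr$.

It remains to show $\E\log\det S'\ge-Cr\log d$. Take $j=\lfloor n/(r+1)\rfloor$ disjoint progressions of sample indices, each with $r+1$ terms and step $j$. If $S_i$ is the centered scatter matrix of $X'$ on the $i$th progression, then $nS'\succeq\sum_{i\le j}S_i$. Moreover, $(r+1)\det S_i$ is the product of the $r$ squared distances from each point to the affine span of the earlier ones. The points are at least one time unit apart, so each has a Gaussian conditional law with covariance at least $d^{-C}I$. Thus $\E\log\det S_i\ge-Cr\log d$. Concavity of $\log\det$ completes the proof of \eqref{eq:lr}.

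\textit{Step 3: the total mass.} We show that the mass of $\nu_m$ is a winding number. Let
\[
\Omega^+=\{x>0:\ 2x>(1+b)(h-b)\}=\Omega_m\cup\{h\le1\},\qquad
\psi=(1-b^{-2})_+\frac{m^2-\bar z^2}{4x^2}.
\]
The function $\psi$ is locally Lipschitz on $\{x>0\}$. It vanishes for $h\le1$ and equals $-q/w$ for $h>1$. By \eqref{eq:dens}, $\pi^{-1}\partial_{\bar z}\psi$ is the density of $\nu_m$ on $\Omega^+$.

The set $\Omega^+$ is open and semialgebraic. It is bounded, because $x\le|z|\le h$ and $h/2\le b\le h/2+\sqrt{1+m^2}$. For $m>0$ its closure lies in $\{x>0\}$. For $m=0$ its closure meets the imaginary axis only at $0$, and $|\psi|\le2$ on $\Omega^+$. Green's formula, after removing a vanishing disc about $0$ when $m=0$, gives
\begin{equation}\label{eq:green}
\int z^p\de\nu_m=\frac1{2\pi\ii}\oint_{\partial\Omega^+}z^p\psi\de z,\qquad p=0,1,\dots
\end{equation}
At a nonzero boundary point put $s=h-b>0$. Then $2x=(1+b)s$, $q=bs$ and $2x-h=b(s-1)$. Comparing real and imaginary parts, and using \eqref{eq:q}, we get
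\[
w+2qz+q^2+q=\frac{b-1}{b+1}\,\bar w=\frac{q^3}w,\qquad
a:=\frac1\psi-z=\frac{1+b}2+\frac{\ii y}b .
\]
The first identity gives $a^2-m^2=q-w/q$, and then $(1+\psi)(a^2-m^2)=2a$. So on the boundary
\[
\psi=\Psi(a):=\frac{2a}{a^2-m^2}-1,\qquad z=Z(a):=\frac1{\Psi(a)}-a .
\]
For $m=0$ we have $s=b(b-1)/(b+1)$, so $a$ extends continuously to $z=0$ with value $1$. Since $b\ge2m$, the map $a$ sends $\partial\Omega^+$ to a cycle in the half-plane $\Re a>m$. There $\Psi$ is holomorphic, and its only zero is the simple zero $a_+=1+\sqrt{1+m^2}$. If $\iota$ is the winding number of the cycle about $a_+$, then \eqref{eq:green} equals
\[
\iota\operatorname{Res}_{a_+}\big(Z^p\,\Psi\,Z'\big).
\]
For $p=0$ the residue is $-1$. Thus $\nu_m(\mathbb C)=-\iota$ is an integer. It is positive, because $\Omega_m$ contains real points with $h$ slightly larger than $\max(1,2m)$. By Step 1 it equals one.

The limits in Steps 1 and 2 therefore account for all the mass, and weak convergence follows. Finally, with $\iota=-1$, the last display is the coefficient of $z^{-p-1}$ in $\Psi\circ Z^{-1}$ at infinity. This proves \eqref{eq:cauchy}.
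\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hole}]
At $z=-m$ we have $h=b=2m$, and \eqref{eq:q} gives $q'=m-1/(4m)$. This proves (a). The disc in (b) is $\{h<1\}$. As $h\downarrow1$ we have $h-b\to0$, while $x\ge m^2/h$. This proves (b). For $m=0$, equation \eqref{eq:b} gives $h=2b^2/(b+1)$ and $q=b^2(b-1)/(b+1)$, so $q'(h)=(b^2+b-1)/(b+2)$. On the real axis $x=h$, and the conditions in \eqref{eq:law} become $1<b<2+\sqrt5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erg}]
\textit{Step 1: a scalar equation.} Define $\mathsf e\in\mathbb R^{n+1}$ by $\mathsf e^\top\xi=\chi_n$, and put $M_z=\frac12\mathsf e\mathsf e^\top-dK_z=M_0+zV^\top V$. Summation by parts gives, for complex $\xi$,
\begin{equation}\label{eq:accr}
\Re\,\xi^*M_z\xi=\tfrac12|\chi_0|^2+\tfrac12\sum_l|\chi_l-\chi_{l-1}|^2+\Re z\,|V\xi|^2 .
\end{equation}
Whenever $Q=(G^\top M_zG)^{-1}$ exists, $z$ is an eigenvalue of $\hat A$ exactly when
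\[
f(z):=\tfrac12\,\mathsf e^\top GQG^\top\mathsf e=1 .
\]
Since $m>0$, we have $|\mathsf e|+\|V\|\le C$ and $\|V\|_F^2\le Cd$. For bounded $z$, it follows that $\|M_z\|\le C$ and $\|M_z\|_F^2+|\tr M_z|\le Cd$. Comparison with $\tilde V$ gives $s_{2d}(V)\ge c$, and $L-m_dV$ has at least $n/2$ singular values above $1/2$. Standard Gaussian matrix bounds, namely the Hanson--Wright inequality with a net and the bounds for extreme singular values \cite{Ver}, now give with probability tending to one
\[
\|G^\top M_0G\|+|G^\top\mathsf e|^2\le Cd,\qquad cdI\preceq G^\top V^\top VG\preceq CdI,\qquad\Delta\mathbf X^\top\Delta\mathbf X\succeq cdI .
\]
On this event, \eqref{eq:accr} gives $\|Q\|\le C/(d(1+|z|))$ on a fixed half-plane $\Re z\ge-c$. There $f$ is $C$-Lipschitz and $|f|\le C/(1+|z|)$. It therefore suffices to find $\eta>0$ such that $P(|1-f(z)|\ge\eta)\to1$ for each fixed $z$ with $\Re z\ge0$ and $|z|\le C$.

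\textit{Step 2: a deterministic equivalent.} Fix such a $z$. Write $M=M_z$, $\mathcal R=GQG^\top$ and $\gamma=\E\tr Q$. The Hermitian part of $G^\top MG$ dominates $\delta/8$ times a Wishart matrix with $\lfloor n/2\rfloor$ degrees of freedom. Hence $d\|Q\|$ is bounded in every $L^p$. The same holds for $d^{-1/2}\|MG\|$, $d^{-1/2}\|M^\top G\|$ and $d^{-1/2}|G^\top a|$, for deterministic unit vectors $a$. The Gaussian Poincar\'e inequality gives
\[
\operatorname{Var}(\tr Q)=O(d^{-2}),\qquad\operatorname{Var}f(z)=O(d^{-1}).
\]
We have $|\gamma|\le C$. Also $\Re\gamma\ge c$, since $\Re\tr Q$ is nonnegative and is bounded below on the event of Step 1. Gaussian integration by parts gives
\[
\E[a^\top\mathcal R\mathsf e]=\E\big[\tr Q\;a^\top(I-M\mathcal R)\mathsf e\big]-\E\big[(QG^\top Ma)^\top QG^\top\mathsf e\big].
\]
The last term is $O(1/d)$, so $|(I+\gamma M)\E[\mathcal R]\mathsf e-\gamma\mathsf e|=O(1/d)$. Put $\kappa=1/\gamma$. By \eqref{eq:accr}, $\|(\kappa I+M)^{-1}\|\le C$. Let $\chi$ be the deterministic path coded by $\xi=(\kappa I+M)^{-1}\mathsf e$. Then
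\[
1-f(z)=\varepsilon+o_p(1),\qquad\varepsilon:=1-\chi_n/2,\qquad(\kappa I-dK_z)\xi=\varepsilon\mathsf e .
\]

\textit{Step 3: the end of the path.} Pair the last equation with the vector coding the indicator of time $l$. This gives
\begin{align*}
\kappa\big[(1+\rho^2)\chi_l-\rho\chi_{l-1}-\rho\chi_{l+1}\big]&=\delta(\chi_{l+1}-\chi_l-z\delta\chi_l),\qquad1\le l<n,\\
\kappa(\chi_n-\rho\chi_{n-1})&=\delta\varepsilon .
\end{align*}
Pass to a subsequence on which $\kappa$ converges. The characteristic roots of the recurrence are $r_\pm=1+\delta(u_\pm+o(1))$, where $u_\pm$ solve $\kappa(m^2-u^2)=u-z$. Taking real parts shows that this equation has no imaginary solution when $\Re\kappa>0$ and $\Re z\ge0$. By deformation to $(\kappa,z)=(1,0)$, we get $\Re u_-<0<\Re u_+$.

Write $\chi_l=c_+r_+^{l-n}+c_-r_-^l$. The values $\chi_0,\chi_n$ are bounded and $r_+^{-n},r_-^n\to0$, so $c_\pm$ are bounded. The terminal equation becomes
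\[
\varepsilon=\kappa(m+u_+)\chi_n+o(1)=2\kappa(m+u_+)(1-\varepsilon)+o(1).
\]
Since $|\kappa(m+u_+)|\ge cm$, we obtain $\liminf|\varepsilon|\ge\min(1/2,cm)$, with $c$ independent of $z$ and of the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
The regression for node $i$ is one row of the complete-graph fit on $\bar N_i$, and diagonal rescaling preserves $\hat A_{ii}$. So we may take $k=d$ and use the normalization above. We first show that $\|\hat A\|_F^2=O_p(d)$.

Let $Z=\Pi VG$, and let $\mathsf P$ project on its column space. Since $s_{2d}(\Pi V)\ge c$, we have $Z^\top Z\succeq cdI$ with probability tending to one. Also $\hat A^\top+m_dI=(Z^\top Z)^{-1}Z^\top LG$. On that event,
\[
\|\hat A+m_dI\|_F^2\le\frac Cd\sum_j|\mathsf PL\xi^j|^2,
\]
where the $\xi^j$ are the columns of $G$. If $\mathsf P_j$ projects on the columns of $Z$ other than the $j$th, then
\[
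|\mathsf PL\xi^j|^2=|\mathsf P_jL\xi^j|^2+\frac{\big((L\xi^j)^\top(\Pi-\mathsf P_j)V\xi^j\big)^2}{|(\Pi-\mathsf P_j)V\xi^j|^2}.
\]
The first term has mean $d-1$, and the denominator is at least $cd$. Given $\mathsf P_j$, the numerator has mean at most $(\tr(\Pi-\mathsf P_j)VL^\top)^2+2\|V\|_F^2$. The symmetric part of $VL^\top$ is $\frac\delta{2\rho}\big((\rho^{|l-l'|})_{l,l'}-I\big)$, whose trace norm is at most $d/\rho$. So the numerator has mean $O(d^2)$, and $\|\hat A\|_F^2=O_p(d)$.

By orthogonal invariance, $\hat A_{ii}$ has the law of $\theta^\top\hat A\theta$, where $\theta$ is an independent uniform unit vector. Given $\hat A$, this has mean $d^{-1}\tr\hat A$ and variance at most $2\|\hat A\|_F^2/d^2=o_p(1)$. Finally, $d^{-1}\sum_j|\lambda_j|^2\le d^{-1}\|\hat A\|_F^2=O_p(1)$. Theorem~\ref{thm:law} therefore gives $d^{-1}\tr\hat A\to-a_+$ in probability. The claim about $\check\mu_i$ follows from $a_+^2-2a_+=m^2$.
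\end{proof}

\end{document}
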